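\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{conjecture}{Conjecture}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\relu}{\mathrm{ReLU}}

\title{Can the Information Bottleneck Alone\\ Control Generalization in Deep Learning?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The information bottleneck principle proposes that a network generalizes because its representations carry little information. For learned encoders, existing bounds vanish with the sample size only after paying for something else, such as the information stored in the weights. We remove this extra term for networks whose neurons communicate through Gaussian noise. Let $R_l$ be the variational bottleneck rate of layer $l$, averaged over training and test data. With $D$ hidden layers, input dimension $d$ and $n$ samples, we prove that the generalization gap is $\tilde O\big((d\prod_l(1+R_l)/n)^{1/(D+1)}\big)$. The widths, the weights, the monotone activation functions and the training algorithm are arbitrary. For every fixed depth, ReLU networks attain this bound up to logarithmic factors. For activations that do not saturate, such as leaky ReLU, we obtain a bound that is linear in the sum of the rates, with a constant independent of depth. Finally, minimizing the variational bottleneck objective and then pruning the network attains the minimax error, up to logarithms, over tasks solvable at given rates. The proofs show that a noisy layer of rate $R$ can be simulated in a random subspace of dimension about $R$, using about $R$ threshold gates for each direction that later layers read.
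\end{abstract}

\section{Introduction}

The information bottleneck principle (Tishby et al., 1999) asks for a representation $Z$ of an input $X$ that predicts a target $Y$ and keeps little else. In deep learning it is usually imposed by adding Gaussian noise to a layer and penalizing the divergence of that layer from a Gaussian prior. This penalty is called the \emph{rate}. It upper bounds $I(X;Z)$ (Alemi et al., 2017), or $I(X;Z|Y)$ if the prior depends on the label (Fischer, 2020).

The statistical hope behind the principle is that information in the representation can take the place of the size of the model. Shwartz-Ziv et al.\ (2019) made this quantitative.

\begin{conjecture}[Informal; Shwartz-Ziv et al., 2019]\label{conj}
The generalization gap of a network with hidden representation $Z$ is at most of order $\sqrt{2^{I(X;Z)}/n}$.
\end{conjecture}

Hafez-Kolahi et al.\ (2020) showed that this fails for learned encoders. An encoder can memorize the training set internally and expose only a predicted label. Kawaguchi et al.\ (2023) then proved a bound that does cover a learned encoder $\phi^S$. Its main factor is
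\[
\sqrt{\big(I(X;Z|Y)+I(\phi^S;S)\big)/n}.
\]
The second term is the information that the encoder stores about the training set $S$. It is a property of the training algorithm, and the bottleneck penalty is not known to control it. The prefactor of the bound is a sum over a typical set, which is shown to be bounded under an additional decay assumption; see also Sefidgaran et al.\ (2023, Appendix B.2). The original question therefore remains:

\begin{center}
``\emph{When every layer is learned, can the information in the representations,\\ with no control on the weights, guarantee generalization?}''
\end{center}

The counterexample shows that no part of a learned computation can be left unmeasured. We therefore use the noisy network model of Goldfeld et al.\ (2019), in which every hidden neuron is a Gaussian channel, and we answer the question in this model.

Our \textbf{\emph{first contribution}} is a generalization bound in which the trained network appears only through its rates $R_1,\dots,R_D$ (Theorem~\ref{thm:main}):
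\begin{equation}\label{eq:law}
\tilde O\bigg(\Big(\frac{d\,(1+R_1)\cdots(1+R_D)}{n}\Big)^{1/(D+1)}\bigg).
\end{equation}
At any fixed depth, the sample complexity is polynomial in the rates. For one learned hidden layer of unlimited width, the bound is $\tilde O(\sqrt{d(1+R_1)/n})$.

Our \textbf{\emph{second contribution}} concerns the role of depth. For ReLU networks, both the product and the exponent in \eqref{eq:law} are optimal (Theorem~\ref{thm:lower}). If the activations have slopes bounded away from zero, the sum of the rates controls the gap at every depth (Theorem~\ref{thm:sum}).

Finally, we show that the variational bottleneck objective, evaluated on the training set alone, bounds the test error of a pruned copy of the network. Minimizing it gives a learning rule that is minimax optimal up to logarithms (Theorem~\ref{thm:train}).

\section{Preliminaries}

\paragraph{Notation.}
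The training set $s=((x_i,y_i))_{i=1}^n$, with $n\ge2$, is drawn i.i.d.\ from a distribution $P$ on $\RR^d\times\{0,\dots,K-1\}$. Its empirical distribution is $P_s$. A \emph{noisy network} $f$ with $D$ hidden layers computes
\begin{equation}\label{eq:net}
Z_0=X,\qquad a_{l,j}=\sigma_{l,j}\big(A_{l,j}(Z_0,\dots,Z_{l-1})\big),\qquad Z_l=a_l+N_l\qquad(1\le l\le D).
\end{equation}
Each $A_{l,j}$ is an affine form, each $\sigma_{l,j}:\RR\to\RR$ is monotone, and the $N_l$ are independent standard Gaussian vectors. The prediction is the index of the largest of $K$ affine forms of $(Z_0,\dots,Z_D)$, with ties going to the smallest index. We write $Z_{<l}=(Z_0,\dots,Z_{l-1})$.

Let $\ell_f(x,y)$ be the probability, over the noise, that the prediction at $x$ differs from $y$. Put
\[
L(f)=\E_P\,\ell_f,\qquad L_s(f)=\E_{P_s}\ell_f,\qquad \Delta(s)=L(f^s)-L_s(f^s),
\]
where $f^s$ is the model learned from $s$.

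A model also specifies \emph{centers} $m_l(y)$, the means of its class-conditional priors. For a distribution $\mu$ of $(X,Y)$, define
\[
e_l(x,y)=\E\big[\|a_l-m_l(y)\|^2\,\big|\,X=x\big],\qquad R_l(\mu)=\tfrac12\,\E_\mu\, e_l .
\]
This is the variational rate of layer $l$, in nats:
\[
R_l(\mu)=\E_\mu\,\mathrm{KL}\big(\mathcal N(a_l,I)\,\big\|\,\mathcal N(m_l(Y),I)\big)\ \ge\ I_\mu(X;Z_l|Y).
\]
We write $R_l=R_l(Q)$ for the rate of the learned model under $Q=(P+P_s)/2$.

\paragraph{Presumption.}
The widths are finite but unrestricted. The weights, centers and activation functions may all be learned, and the activations need not be bounded or continuous. Convolutions and skip connections are special cases of \eqref{eq:net}. A learned, input-independent noise level for each neuron is also covered: divide the neuron's output by that level and rescale its outgoing weights. A learning algorithm is any measurable, possibly randomized, map from training sets to models. It may even depend on $P$.

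Unless stated otherwise, $C$ denotes a constant that depends only on $D$ and $K$. For $\delta\in(0,1)$ we put $\Lambda=\ln(2n/\delta)$.

\section{Main Results}

\subsection{All layers learned with the training data}

\begin{theorem}[\textbf{Main Theorem}]\label{thm:main}
For every distribution $P$, every learning algorithm and every $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. For all $\beta_1,\dots,\beta_D\in(0,1]$,
\begin{equation}\label{eq:lag}
|\Delta(s)|\le\sum_{l=1}^D\beta_l(1+R_l)+\frac{C\,d\,\Lambda^{D+3}}{n\,\beta_1\cdots\beta_D}.
\end{equation}
In particular,
\begin{equation}\label{eq:main}
|\Delta(s)|\le C\Lambda^2\bigg(\frac dn\prod_{l=1}^D(1+R_l)\bigg)^{1/(D+1)}.
\end{equation}
\end{theorem}

\noindent\textbf{Explanation of Theorem~\ref{thm:main}.}
Inequality \eqref{eq:lag} has the form of the bottleneck objective. The test loss is at most the training loss, plus $\beta_l$ times the rate of each layer, plus a remainder that does not depend on the network. The multipliers play the role of model size: the remainder behaves as if there were $d/(\beta_1\cdots\beta_D)$ parameters.

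Small rates do not imply small weights or few neurons. A ReLU neuron that rarely fires can have very large weights and almost no rate, and a layer can contain any number of such neurons.

The rates are averaged over training and test data. Proposition~\ref{prop:limits} below shows that neither half can be dropped from a bound on the gap of $f^s$ itself.

\subsection{Optimality of the bound}

\begin{theorem}\label{thm:lower}
Let $K=2$. For every $D$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $d\ge2$ and $\rho_1,\dots,\rho_D\ge1$ satisfy $d\prod_l\rho_l\le n$, and put
\[
\varepsilon=\frac{c}{\ln n}\bigg(\frac dn\prod_{l=1}^D\rho_l\bigg)^{1/(D+1)}.
\]
\begin{enumerate}
\item[(i)] There are a distribution and an algorithm returning ReLU networks without skip connections such that, with probability at least $0.9$, we have $\Delta(s)\ge\varepsilon$ and $R_l\le\rho_l$ for all $l$.
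\item[(ii)] For every learning rule, with outputs of any form, there is a distribution $P$ on which its expected test error is at least $\varepsilon$, although some ReLU network $f$ with zero centers has $L(f)\le1/n$ and $R_l(P)\le\rho_l$ for all $l$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Explanation of Theorem~\ref{thm:lower}.}
A signal of energy $E$ can be detected in the sum of about $E$ noisy neurons. A layer of energy $E$ therefore supports a fan-in of about $E$, and fan-ins multiply across layers. If the network spends its whole budget on an $\varepsilon$-fraction of the inputs, it can store about $d\prod_l(\rho_l/\varepsilon)$ labels. Setting this equal to $\varepsilon n$ gives the exponent $1/(D+1)$. By Theorem~\ref{thm:main}, no other way of overfitting does substantially better.

\subsection{Activations that do not saturate}

The construction behind Theorem~\ref{thm:lower} uses many silent neurons, which block the noise they receive. When neurons cannot be silent, the exponential dependence on depth disappears.

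\begin{theorem}\label{thm:sum}
Let $\alpha\in(0,1]$. Consider networks in which each layer, including the output layer, reads only the preceding one. Suppose that the activations of layers $2,\dots,D$ satisfy
\[
\alpha|t-t'|\le|\sigma(t)-\sigma(t')|\le|t-t'|.
\]
Then for every $P$ and every learning algorithm, with probability at least $1-\delta$,
\[
|\Delta(s)|\le\frac{C_K\Lambda}{\alpha}\Big(\frac dn\Big)^{1/6}\sum_{l=1}^D(1+R_l),
\]
where $C_K$ depends only on $K$.
\end{theorem}

\noindent\textbf{Explanation of Theorem~\ref{thm:sum}.}
For leaky ReLU networks of any depth and width, the gap is bounded by a linear function of the total rate. The sample complexity is thus polynomial in the depth and the rates jointly. We do not claim that the exponent $1/6$ is optimal.

\section{Extensions}

\subsection{Bounds in terms of Shannon information}

For bounded activations, such as tanh, the variational rates can be replaced by mutual informations. Let $\mathrm{TC}(Z_l|Y)$ be the total correlation of the coordinates of $Z_l$ given $Y$. With all quantities computed under $Q$, put
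\[
J_l=\sum_j I(Z_{<l};Z_{l,j}|Y)=I(Z_{<l};Z_l|Y)+\mathrm{TC}(Z_l|Y).
\]

\begin{corollary}\label{cor:shannon}
If every activation takes values in an interval of length $B$, then Theorem~\ref{thm:main} holds with $(2+B^2/4)J_l$ in place of $R_l$.
\end{corollary}

For one learned hidden layer and fixed $B$, this gives
\[
|\Delta(s)|=\tilde O\bigg(\sqrt{\frac{d\,\big(1+I(X;Z_1|Y)+\mathrm{TC}(Z_1|Y)\big)}{n}}\bigg).
\]
The exponential dependence in Conjecture~\ref{conj} becomes linear once redundancy between neurons is counted. The next proposition shows that some such term is necessary, and that both halves of $Q$ are necessary.

\begin{proposition}\label{prop:limits}
Let $D=1$ and $d=K=2$. For every $n$ and each of the following conditions, there are a distribution and an algorithm that always satisfy the condition and have $\Delta(s)\ge1/3$:
\begin{enumerate}
\item[(a)] the activations take values in $\{0,1\}$ and $I_Q(X;Z_1|Y)\le\ln(2n)$;
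\item[(b)] $R_1(P)\le1$;
\item[(c)] $R_1(P_s)=0$.
\end{enumerate}
\end{proposition}

\subsection{Training with the bottleneck objective}

A learner can evaluate only the training rates. These suffice if the network is pruned after training. In this subsection the centers do not depend on the label. Define
\[
\mathrm{IB}_\beta(f;\mu)=\E_\mu\ell_f+\sum_{l=1}^D\beta_l\big(1+R_l(\mu)\big).
\]

\begin{theorem}\label{thm:train}
For every $n$ and $\beta\in(0,1]^D$ there is a randomized pruning map, using no data, that turns a model into a classifier and has the following property. For every $P$ and every learning algorithm, the pruned version $g^s$ of $f^s$ satisfies
\[
\E\,L(g^s)\le2\,\E\,\mathrm{IB}_\beta(f^s;P_s)+\frac{C\,d\,(\ln n)^{D+1}}{n\,\beta_1\cdots\beta_D}.
\]
\end{theorem}

If $f^s$ minimizes $\mathrm{IB}_\beta(\cdot\,;P_s)$ to within $1/n$, the first term is at most $2\inf_f\mathrm{IB}_\beta(f;P)+2/n$. Suppose that some network has $L(f)\le1/n$ and $R_l(P)\le\rho_l$, with $\rho_l$ as in Theorem~\ref{thm:lower}. Put $\varepsilon_0=(d\prod_l\rho_l/n)^{1/(D+1)}$ and $\beta_l=\varepsilon_0/\rho_l$. The expected error is then $\tilde O(\varepsilon_0)$. By Theorem~\ref{thm:lower}(ii), no learning rule improves on this by more than logarithmic factors.

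\subsection{Deterministic networks and high-dimensional inputs}

The noise may be added for the analysis only. Let $\tilde f^s$ be a deterministic network, and let $f^s$ be a noisy copy whose noise levels are chosen after training. Their gaps differ by at most twice the probability, under $Q$, that their predictions differ. Theorems~\ref{thm:main} and~\ref{thm:sum} therefore apply to $\tilde f^s$ with this extra term.

The input dimension can be removed by treating the input as one more bottleneck.

\begin{corollary}\label{cor:input}
Suppose that the network sees only $Z_0=X+N_0$. Let $R_0=\frac12\E_Q\|X-m_0(Y)\|^2$, where the centers $m_0$ are fixed independently of $s$. Then, with probability at least $1-\delta$,
\[
|\Delta(s)|\le C\Lambda^2\bigg(\frac1n\prod_{l=0}^D(1+R_l)\bigg)^{1/(D+2)}.
\]
\end{corollary}

\section{Proof Sketch}

The complete proofs are in Appendix~\ref{app}.

\subsection{Proof Sketch of Theorem~\ref{thm:main}}

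Fix integers $r_1,\dots,r_D$. We replace the layers one at a time, from the output down.

\noindent\textbf{Step 1.}
Suppose that the later layers read only $q$ directions of layer $l$. A monotone neuron is a mixture of threshold gates. Sampling $qr_l$ of these gates estimates the $q$ readings with total variance $\tilde O((1+R_l)/r_l)$. The noise makes the rest of the network a smooth function of the readings, whatever its weights are.

\noindent\textbf{Step 2.}
The noisy outputs of the sampled gates can be generated inside one random subspace of dimension $r_l$, shared by all inputs. Each later gate then has only $r_l$ effective weights coming from layer $l$.

\noindent\textbf{Step 3.}
Repeating these steps gives a random circuit with $O(d\prod_lr_l)$ parameters. Its bias and its mean squared error are both $\tilde O(\sum_l(1+R_l)/r_l)$.

\noindent\textbf{Step 4.}
We chain these approximations over dyadic scales. The optimal exponent comes from the fact that the bias is as small as the \emph{square} of the typical error.

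\subsection{Proof Sketch of Theorem~\ref{thm:sum}}

A neuron that does not saturate passes on its incoming noise. The rate of layer $l+1$ therefore bounds the Frobenius norm of its weight matrix. We can then estimate all pre-activations of layer $l+1$ from a fixed number of gates in layer $l$. The fresh noise of layer $l+1$ hides the estimation error, so errors add across layers.

\section{Related Works}

Shamir et al.\ (2010) and Vera et al.\ (2018) proved early finite-sample results for the information bottleneck, with constants that depend on the underlying alphabets. Hafez-Kolahi et al.\ (2020) gave a bound that is exponential in the entropy of the input. The bound of Kawaguchi et al.\ (2023) allows arbitrary encoders, at the price of the term $I(\phi^S;S)$. Yang et al.\ (2026) relate that term to a description length of the parameters. Sefidgaran et al.\ (2023, 2025) bound the gap of a learned encoder by the divergence of the joint training and test representations from a symmetric prior. With the usual product prior, that divergence is proportional to $n$ times the rate, so the resulting bound does not vanish at a fixed rate. Our results assume more about the architecture than these works do, and they vanish at every fixed value of the rates.

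Another line of work measures the information in the output of the learning algorithm (Xu and Raginsky, 2017; Steinke and Zakynthinou, 2020; Hanneke and Wang, 2026). Achille and Soatto (2018) identified information plus total correlation as a natural measure of a representation, and bounded it by information in the weights. Corollary~\ref{cor:shannon} shows that a measure of this kind controls generalization directly.

Capacity bounds for deterministic networks count parameters (Bartlett et al., 2019) or use products of weight norms (Golowich et al., 2018). For noisy sigmoid networks, Fathollah Pour and Ashtiani (2022) removed the dependence on weight norms while keeping a dependence on the number of parameters.

Our proofs draw on several known ideas. Sampling a sparse approximation is due to Maurey (Pisier, 1981), and Barron and Klusowski (2018) applied it to deep networks. Arora et al.\ (2018) derived generalization from noise stability through compression. Daniely and Granot (2019) used unbiased random descriptions of networks. We also use leverage-score sampling (Spielman and Srivastava, 2011), gate counting (Baum and Haussler, 1989), offset processes (Liang et al., 2015) and multilevel estimation (Giles, 2008). Lemma~\ref{lem:sim} is a distributional analogue of random projection for margin classifiers (Arriaga and Vempala, 2006).

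\section{Conclusion}

In networks of noisy neurons, the bottleneck rates control generalization even when every layer is learned and the weights are unconstrained. We determined the worst-case gap up to logarithms at every fixed depth, and showed that the bottleneck objective yields a nearly minimax learning rule. The bounds are most useful when the widths are much larger than the rates. They do not cover input-dependent noise variances or attention layers. The optimal form of Theorem~\ref{thm:sum} remains open.

\section*{References}
\begingroup\small\parindent0pt\parskip2pt
Achille, A. and Soatto, S. Emergence of invariance and disentanglement in deep representations. \emph{JMLR}, 2018.

Alem\mbox{}i, A., Fischer, I., Dillon, J., and Murphy, K. Deep variational information bottleneck. \emph{ICLR}, 2017.

Arora, S., Ge, R., Neyshabur, B., and Zhang, Y. Stronger generalization bounds for deep nets via a compression approach. \emph{ICML}, 2018.

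Arriaga, R. and Vempala, S. An algorithmic theory of learning: robust concepts and random projection. \emph{Machine Learning}, 2006.

Barron, A. and Klusowski, J. Approximation and estimation for high-dimensional deep learning networks. arXiv:1809.03090, 2018.

Bartlett, P., Harvey, N., Liaw, C., and Mehrabian, A. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{JMLR}, 2019.

Baum, E. and Haussler, D. What size net gives valid generalization? \emph{Neural Computation}, 1989.

Daniely, A. and Granot, E. Generalization bounds for neural networks via approximate description length. \emph{NeurIPS}, 2019.

Fathollah Pour, A. and Ashtiani, H. Benefits of additive noise in composing classes with bounded capacity. \emph{NeurIPS}, 2022.

Fischer, I. The conditional entropy bottleneck. \emph{Entropy}, 2020.

Giles, M. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 2008.

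Goldfeld, Z., van den Berg, E., Greenewald, K., Melnyk, I., Nguyen, N., Kingsbury, B., and Polyanskiy, Y. Estimating information flow in deep neural networks. \emph{ICML}, 2019.

Golowich, N., Rakhlin, A., and Shamir, O. Size-independent sample complexity of neural networks. \emph{COLT}, 2018.

Hafez-Kolahi, H., Kasaei, S., and Soleymani-Baghshah, M. Sample complexity of classification with compressed input. \emph{Neurocomputing}, 2020.

Hanneke, S. and Wang, J. The optimal information complexity of VC learning. arXiv:2610.10600, 2026.

Kawaguchi, K., Deng, Z., Ji, X., and Huang, J. How does information bottleneck help deep learning? \emph{ICML}, 2023. arXiv:2305.18887.

Liang, T., Rakhlin, A., and Sridharan, K. Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}, 2015.

Pisier, G. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'analyse fonctionnelle}, 1981.

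Sefidgaran, M., Zaidi, A., and Krasnowski, P. Minimum description length and generalization guarantees for representation learning. \emph{NeurIPS}, 2023. arXiv:2402.03254.

Sefidgaran, M., Zaidi, A., and Krasnowski, P. Generalization guarantees for representation learning via data-dependent Gaussian mixture priors. arXiv:2502.15540, 2025.

Shamir, O., Sabato, S., and Tishby, N. Learning and generalization with the information bottleneck. \emph{Theoretical Computer Science}, 2010.

Shwartz-Ziv, R., Painsky, A., and Tishby, N. Representation compression and generalization in deep neural networks. OpenReview preprint, 2019.

Spielman, D. and Srivastava, N. Graph sparsification by effective resistances. \emph{SIAM Journal on Computing}, 2011.

Steinke, T. and Zakynthinou, L. Reasoning about generalization via conditional mutual information. \emph{COLT}, 2020.

Tishby, N., Pereira, F., and Bialek, W. The information bottleneck method. \emph{Allerton}, 1999.

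Tropp, J. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 2012.

Vera, M., Piantanida, P., and Rey Vega, L. The role of information complexity and randomization in representation learning. arXiv:1802.05355, 2018.

Xu, A. and Raginsky, M. Information-theoretic analysis of generalization capability of learning algorithms. \emph{NeurIPS}, 2017.

Yang, L., Shi, J., Pu, N., Pelt, D., van Leeuwen, M., Li, Z., and Yu, S. Does compression imply generalization? A minimum description length perspective. arXiv:2610.21376, 2026.
\par\endgroup

\appendix
\section{Proofs}\label{app}

\subsection{Overview of Proofs of Theorems}

Lemmas~\ref{lem:sample} and~\ref{lem:sim} provide the sampling and simulation steps. Lemma~\ref{lem:layer} combines them for one layer, and Lemma~\ref{lem:circuit} for a whole network. Lemma~\ref{lem:gen} converts random approximations into a generalization bound. The constants in Lemmas~\ref{lem:sample}--\ref{lem:layer} are absolute.

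For jointly defined real random variables, write $U\approx_\eta U'$ if
\[
|\E(U-U')|\le\eta\qquad\text{and}\qquad\E(U-U')^2\le\eta .
\]
A chain of $m$ such relations with errors $\eta_1,\dots,\eta_m$ gives one with error $m\sum_i\eta_i$. If the relation holds conditionally with a random error $\eta$, then it holds with error $\E\eta$.

We use three standard facts.
\begin{enumerate}
\item[(F1)] If $\varphi:\RR^q\to[0,1]$ is measurable and $N$ is standard Gaussian, then $\psi(v)=\E\varphi(v+N)$ satisfies $\|\nabla\psi\|\le1$ and $\|\nabla^2\psi\|_{\rm op}\le1$. This follows by differentiating the Gaussian density.
\item[(F2)] Open and closed affine halfspaces of $\RR^p$ cut out at most $(m+1)^{p+1}$ subsets of any $m$ points (Sauer's lemma).
\item[(F3)] Let $X_j$ be independent positive semidefinite $q\times q$ matrices with $\sum_j\E X_j=I$ and $\|X_j\|_{\rm op}\le\theta$. Then $\PP(\|\sum_jX_j\|_{\rm op}\ge t)\le q(e/t)^{t/\theta}$ for $t\ge1$ (Tropp, 2012, Theorem 1.1).
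\end{enumerate}

\subsection{Proofs of Key Lemmas}

\subsubsection{Sampling threshold gates}

Let $V\in\RR^{q\times M}$ be nonzero, with columns $V_i$, and let $k\ge1$ be an integer. Put $\pi_i=\|V_i\|^2/\|V\|_F^2$ and $\gamma=2\ln(1+k)$. For $j=1,\dots,k$, independently draw $i_j\sim\pi$ and $t_j\in[-k,k]$ with density $1/(\gamma(1+|t|))$. Let $w_j=\lceil1+|t_j|\rceil$. For $b\in\RR^M$ define
\[
u_j(b)=\mathrm{sign}(t_j)\,\one\big\{\mathrm{sign}(t_j)\,b_{i_j}>|t_j|\sqrt{\pi_{i_j}}\big\},
\]
\begin{equation}\label{eq:gates}
h_j(b)=\frac{3\gamma w_j}{\sqrt k}\,u_j(b),\qquad U_j=\frac{1+|t_j|}{3w_j}\,\frac{V_{i_j}}{\sqrt{k\pi_{i_j}}}.
\end{equation}
Let $U\in\RR^{q\times k}$ have columns $U_j$.

\begin{lemma}\label{lem:sample}
For every $b\in\RR^M$:
\begin{enumerate}
\item[(a)] $\|\E\,Uh(b)-Vb\|\le\|V\|_F\|b\|^2/k$;
\item[(b)] $\E\|Uh(b)-\E\,Uh(b)\|^2\le\gamma\|V\|_F^2(1+\|b\|^2)/k$;
\item[(c)] $\E\|h(b)\|^2\le36\gamma(1+\|b\|^2)$.
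\end{enumerate}
If $VV^\top=I$, then also $\PP(\|U\|_{\rm op}>1)\le qe^{-9k/q}$.
\end{lemma}

\begin{proof}
Discard the zero columns of $V$. The vector $Uh(b)$ is the average of the i.i.d.\ vectors
\[
Y_j=\gamma(1+|t_j|)\,u_j(b)\,V_{i_j}/\sqrt{\pi_{i_j}}.
\]
Integrating over $t_j$ gives $\E Y_j=V\bar b$, where $\bar b_i$ is $b_i$ clipped to $[-k\sqrt{\pi_i},k\sqrt{\pi_i}]$. We have $|b_i-\bar b_i|\le b_i^2/(k\sqrt{\pi_i})$ and $\|V_i\|=\|V\|_F\sqrt{\pi_i}$. This proves (a). Next,
\[
\E\big[(1+|t_j|)^2u_j(b)^2\big]\le\frac1\gamma\sum_i\pi_i\int_0^{|b_i|/\sqrt{\pi_i}}(1+t)\,dt\le\frac{1+\|b\|^2}{\gamma}.
\]
Hence $\E\|Y_j\|^2\le\gamma\|V\|_F^2(1+\|b\|^2)$, which gives (b). Part (c) follows from the same display, since $w_j\le2(1+|t_j|)$.

Finally, $UU^\top\preceq\frac19\sum_jX_j$ with $X_j=V_{i_j}V_{i_j}^\top/(k\pi_{i_j})$. If $VV^\top=I$, then $\sum_j\E X_j=I$ and $\|X_j\|_{\rm op}=q/k$. Apply (F3) with $t=9$.
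\end{proof}

\subsubsection{Simulating a Gaussian channel in a random subspace}

\begin{lemma}\label{lem:sim}
For every integer $r\ge1$ there are a random variable $\omega$ and a measurable map $c$ with values in $\RR^r$ such that the following holds. Let $G\in\RR^{M\times r}$ have i.i.d.\ standard Gaussian entries, independent of $\omega$. For all $h\in\RR^M$ and all measurable $\varphi:\RR^M\to[0,1]$,
\[
\E_\omega\,\varphi\big(G\,c(G^\top h,\|h\|,\omega)\big)\ \approx_\eta\ \E\,\varphi(h+N),\qquad\eta=\frac{18(\|h\|^2+\ln(2r))}{r}.
\]
\end{lemma}

\begin{proof}
Let $w=\lceil8\|h\|^2+16\ln(2r)\rceil$, so that $w\le r\eta$. If $w>r$, take $c=0$; the claim is trivial because $\eta>1$.

Otherwise, form $J=\lfloor r/w\rfloor$ disjoint blocks of $w$ columns of $G$. Use $\omega$ to draw a uniformly random block and an independent $\nu\sim\mathcal N(0,1)$. The vector $c$ will be a unit vector supported on this block. Let $G_*$ be the corresponding submatrix.

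If $h=0$, take a fixed unit vector, so that $G_*c\sim\mathcal N(0,I)$. If $h\ne0$, let $\hat h=h/\|h\|$ and $g=G_*^\top\hat h$. Choose $c$ as a measurable function of $(g,\|h\|+\nu)$ so that
\[
\langle g,c\rangle=\|h\|+\nu\qquad\text{whenever}\qquad\big|\|h\|+\nu\big|\le\|g\|.
\]
This is possible because $w\ge2$.

Write $G_*=\hat hg^\top+G^\perp$. The matrix $G^\perp$ is independent of $(g,\nu)$, and $c$ is a unit vector. Hence $G^\perp c$ is standard Gaussian on $\hat h^\perp$ and independent of $(g,\nu)$. It follows that
\[
(\|h\|+\nu)\hat h+G^\perp c\sim\mathcal N(h,I).
\]
Since $\|h\|\le\sqrt{w/8}$, this vector equals $G_*c$ except with probability at most
\[
\PP(\|g\|^2<w/2)+\PP\big(|\nu|>\sqrt{w/8}\big)\le3e^{-w/16}\le\frac{3}{2r}.
\]
This bounds the bias. The variable $\E_\omega\varphi(Gc)$ is an average of $J$ independent variables in $[0,1]$, one for each block. Its variance is therefore at most $1/(4J)\le w/(2r)$. Finally, $3/(2r)+w/(2r)\le\eta$.
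\end{proof}

\subsubsection{Replacing one layer}

\begin{lemma}\label{lem:layer}
Let $V\in\RR^{q\times M}$ have orthonormal rows, let $k\ge qr$, and let $h$ be as in \eqref{eq:gates}. Let $G\in\RR^{k\times r}$ be an independent standard Gaussian matrix. There is a random matrix $B\in\RR^{M\times r}$ such that, for every $b\in\RR^M$ and every measurable $\varphi:\RR^M\to[0,1]$ of the form $\varphi(z)=\bar\varphi(Vz)$,
\[
\E_\omega\,\varphi\big(B\,c(G^\top h(b),\|h(b)\|,\omega)\big)\ \approx_\eta\ \E\,\varphi(b+N),\qquad\eta=\frac{C\ln(2k)(1+\|b\|^2)}{r}.
\]
The matrix $B$ depends on neither $b$ nor $\varphi$.
\end{lemma}

\begin{proof}
Let $\bar U=U\one\{\|U\|_{\rm op}\le1\}$ and $T=(I-\bar U\bar U^\top)^{1/2}$. Draw a further standard Gaussian matrix $G'\in\RR^{q\times r}$, and set
\[
B=V^\top(\bar UG+TG').
\]
Write $h=h(b)$ and $\psi(v)=\E\bar\varphi(v+N)$, so that $\E\varphi(b+N)=\psi(Vb)$. We verify the four links of the chain
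\[
\psi(Vb)\ \approx\ \psi(\E\,Uh)\ \approx\ \psi(Uh)\ \approx\ \psi(\bar Uh)\ \approx\ \E_\omega\varphi(Bc).
\]

Since $\|V\|_F^2=q$, Lemma~\ref{lem:sample}(a) and (F1) bound the first difference by $\min\{1,\|b\|^2/r\}$.

For the second link, Lemma~\ref{lem:sample}(b) bounds the total variance of $Uh$ by $\gamma(1+\|b\|^2)/r$. The gradient bound in (F1) controls the mean squared error. The Hessian bound controls the bias, because the linear Taylor term has mean zero.

The third link has error at most $\min\{1,qe^{-9r}\}\le(1+\ln q)/r$.

For the last link, condition on $(U,h)$. Apply Lemma~\ref{lem:sim} to the vector $(h,0)\in\RR^{k+q}$, the matrix obtained by stacking $G$ and $G'$, and the function $(\xi,\xi')\mapsto\bar\varphi(\bar U\xi+T\xi')$. The resulting $c$ does not depend on $G'$. The Gaussian mean of this function is $\psi(\bar Uh)$, since $\bar U\bar U^\top+T^2=I$. By Lemma~\ref{lem:sample}(c), the expected error is at most $C\ln(2k)(1+\|b\|^2)/r$.
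\end{proof}

\subsubsection{Replacing the whole network}

\begin{lemma}\label{lem:circuit}
Let $r_1,\dots,r_D\in\{1,\dots,n\}$, and let $\zeta_1,\dots,\zeta_{2n}$ be labeled points. There is a random set $\mathcal S\subset[0,1]^{2n}$, not depending on the model, with
\[
\ln|\mathcal S|\le C\,d\ln n\prod_lr_l,
\]
such that for every model $f$ there is a random vector $v\in\mathcal S$ satisfying, for all $i$,
\[
v_i\approx_{\eta_i}\ell_f(\zeta_i),\qquad\eta_i=C\ln n\sum_{l=1}^D\frac{1+e_l(\zeta_i)}{r_l}.
\]
\end{lemma}

\begin{proof}
Define $q_D=K$, $k_l=q_lr_l$ and $q_{l-1}=q_l+k_l$. Then $q_{l-1}=K\prod_{j\ge l}(1+r_j)$, and $\ln(2k_l)\le C\ln n$.

Draw independent standard Gaussian matrices $G_l\in\RR^{k_l\times r_l}$. Also draw $n$ independent copies of $\omega=(\omega_1,\dots,\omega_D)$, whose components are independent variables as in Lemma~\ref{lem:sim}. We call these draws \emph{public}. They do not depend on the model. We treat each class $y$ separately and write $m_l=m_l(y)$.

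\emph{Construction.} We define random functions $\varphi_l(z_0,\dots,z_l)\in[0,1]$, each depending on its argument only through at most $q_l$ affine forms. Let $\varphi_D$ be the indicator that the prediction differs from $y$.

Given $\varphi_l$, choose a matrix $V$ with between $1$ and $q_l$ orthonormal rows such that these forms depend on $z_l$ only through $Vz_l$. Apply Lemma~\ref{lem:layer} with $k_l$, $r_l$ and $G_l$ to obtain gates $h^{(l)}$ and a matrix $B_l$. Put
\[
H_l=h^{(l)}\big(a_l(z_{<l})-m_l\big),\qquad c_l=c(G_l^\top H_l,\|H_l\|,\omega_l),
\]
\[
\varphi_{l-1}(z_{<l})=\E_{\omega_l}\,\varphi_l(z_{<l},\,m_l+B_lc_l).
\]
This function depends on $z_{<l}$ through the $q_l$ earlier forms, restricted to $z_{<l}$, and through the pre-activations of the $k_l$ sampled neurons. That makes at most $q_{l-1}$ forms, as required.

\emph{Approximation.} Let $F_l=\E[\varphi_l(Z_0,\dots,Z_l)|X=x]$, where the expectation is over the noise of the \emph{original} network only. Then $F_D=\ell_f(x,y)$ and $F_0=\varphi_0(x)$.

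Condition on the draws that define $\varphi_l$. For each value of $Z_{<l}$, apply Lemma~\ref{lem:layer} to $b=a_l-m_l$ and $\varphi=\varphi_l(Z_{<l},m_l+\cdot)$. Averaging over $Z_{<l}$ and using Jensen's inequality gives $F_{l-1}\approx F_l$ with error $C\ln n\,(1+e_l(x,y))/r_l$.

The number $\varphi_0(x)$ is the mean over $\omega$ of the error indicator of a circuit. This circuit computes $H_1,c_1,\dots,H_D,c_D$ in turn, with $z_0=x$ and $z_l=m_l+B_lc_l$. Let $v_i$ be the average of this indicator at $\zeta_i$ over the $n$ public copies of $\omega$. This adds no bias, and adds variance at most $1/n\le1/r_1$. Combining the $D+1$ relations gives the stated $\eta_i$.

\emph{Counting.} Fix the public draws, and let $\mathcal S$ be the set of all vectors $v$ that can arise. A \emph{run} is a pair consisting of a point $\zeta_i$ and a public copy of $\omega$. There are at most $2n^2$ runs.

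The values of $H_1,\dots,H_{l-1}$ on a run determine $c_1,\dots,c_{l-1}$ on that run, independently of the model. The activations are monotone, and $z_j$ is affine in $c_j$. By \eqref{eq:gates}, each coordinate of $H_l$ is therefore the indicator of a halfspace in $(x,c_1,\dots,c_{l-1})$, multiplied by one of $2(k_l+1)$ fixed numbers. By (F2), given the earlier layers, the logarithm of the number of possibilities for $H_l$ on all runs is at most
\[
C\ln n\cdot k_l\Big(d+1+\sum_{j<l}r_j\Big)\le C\ln n\cdot K(d+1)\prod_{j=1}^D(1+r_j).
\]
The final error indicator is determined by $K-1$ halfspaces in $(x,c_1,\dots,c_D)$, so it obeys the same bound. Summing over layers and classes proves the claim.
\end{proof}

\subsubsection{From random approximations to generalization}

\begin{lemma}\label{lem:gen}
Consider a family of pairs $(\ell,p)$ of functions on labeled points, with $\ell\in[0,1]$ and $p\ge0$. Let $\lambda_j,\mathcal H_j>0$ be finitely many numbers. Suppose that for every list $\zeta_1,\dots,\zeta_{2n}$ there are random sets $\mathcal V_j\subset[-1,1]^{2n}$ with $\ln|\mathcal V_j|\le\mathcal H_j$, such that each pair $(\ell,p)$ has random vectors $v^j\in\mathcal V_j$ with
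\begin{equation}\label{eq:approx}
\sum_{i}\Big|\ell(\zeta_i)-\sum_j\E v^j_i\Big|+\sum_j\lambda_j\E\|v^j\|^2\le\sum_ip(\zeta_i).
\end{equation}
Let an algorithm select $(\ell,p)$ from $s$. Then, with probability at least $1-\delta$,
\[
|\E_P\ell-\E_{P_s}\ell|\le2\E_Q\,p+\frac1n\sum_j\frac{\mathcal H_j+\ln(2/\delta)}{\lambda_j}.
\]
Moreover, the expectation of $\E_P\ell-\E_{P_s}\ell-2\E_Q\,p$ is at most $n^{-1}\sum_j\mathcal H_j/\lambda_j$.
\end{lemma}

\begin{proof}
Put $1/t=\sum_j1/\lambda_j$ and $\Gamma=n(\E_P\ell-\E_{P_s}\ell-2\E_Q\,p)$. We show that
\begin{equation}\label{eq:mgf}
\E e^{t\Gamma}\le\exp\Big(t\sum_j\mathcal H_j/\lambda_j\Big).
\end{equation}
By Jensen's inequality, we may replace $P$ in $\Gamma$ by the empirical distribution of an independent ghost sample. Generate the two samples from one i.i.d.\ list of $2n$ points, using independent uniform signs $u_i=-u_{n+i}$ for $i\le n$. The sign $-1$ marks a training point. Condition on the list and on the randomness of the algorithm.

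Whichever pair is selected, \eqref{eq:approx} gives
\[
\sum_i\big(u_i\ell(\zeta_i)-p(\zeta_i)\big)\le\sum_jM_j(u),\qquad M_j(u)=\E_{\mathcal V_j}\max_{v\in\mathcal V_j}\big(\langle u,v\rangle-\lambda_j\|v\|^2\big).
\]
At most $2^n$ pairs can be selected. Restricting $\mathcal V_j$ to their vectors makes these maxima measurable.

For every $v$,
\[
\E_u e^{\lambda\langle u,v\rangle}\le\exp\Big(\frac{\lambda^2}2\sum_{i\le n}(v_i-v_{n+i})^2\Big)\le e^{\lambda^2\|v\|^2}.
\]
Jensen's inequality, followed by bounding the maximum by a sum, gives $\E_ue^{\lambda_jM_j}\le e^{\mathcal H_j}$. H\"older's inequality with exponents $\lambda_j/t$ now proves \eqref{eq:mgf}. The same argument applies with $u$ replaced by $-u$. The two conclusions follow from Markov's and Jensen's inequalities.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:main} with Key Lemmas}

Let $r_1,\dots,r_D\le n$ be powers of two, and define $J$ by $2^{J-1}=\min_lr_l$. Then $J\le C\Lambda$. Put $p_0=\sum_l(1+e_l)/r_l$. Fix a list of $2n$ points, let $S=\sum_ip_0(\zeta_i)$, and regard $\ell_f$ as a vector indexed by the list.

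For $0\le j<J$, apply Lemma~\ref{lem:circuit} with the parameters $2^{-j}r_l$. This gives sets $\mathcal S_j$ and vectors $w^j\in\mathcal S_j$. Put $\mathcal S_J=\{0\}$ and $w^J=0$. Then
\[
\|\ell_f-\E w^0\|_1\le C\Lambda S,\qquad\E\|w^j-\ell_f\|^2\le C\Lambda2^jS\quad(0\le j\le J).
\]
The case $j=J$ holds because $2^Jp_0\ge1$.

For $0\le j<J$, take
\[
v^j=w^j-w^{j+1},\qquad\mathcal V_j=\mathcal S_j-\mathcal S_{j+1},\qquad\lambda_j=2^{-j}/J .
\]
Then \eqref{eq:approx} holds with $p=C\Lambda p_0$, and we may take $\mathcal H_j=Cd\Lambda2^{-jD}\prod_lr_l$. Since $D\ge1$,
\[
\sum_j\frac{\mathcal H_j}{\lambda_j}\le CJ^2d\Lambda\prod_lr_l,\qquad\sum_j\frac1{\lambda_j}\le2J\prod_lr_l .
\]
Apply Lemma~\ref{lem:gen}, with a union bound over the at most $(1+\log_2n)^D$ choices of $(r_l)$. With probability at least $1-\delta$, for all these choices,
\begin{equation}\label{eq:r}
|\Delta(s)|\le C_0\Lambda\sum_l\frac{1+R_l}{r_l}+\frac{C_0\,d\,\Lambda^3}{n}\prod_lr_l ,
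\end{equation}
where $C_0\ge1$ depends only on $D$ and $K$.

Given $\beta$, choose powers of two $r_l\in[C_0\Lambda/\beta_l,\,2C_0\Lambda/\beta_l)$. If all $r_l\le n$, then \eqref{eq:r} gives \eqref{eq:lag}. Otherwise the right side of \eqref{eq:lag} exceeds $1$ once $C\ge2C_0$, and there is nothing to prove.

For \eqref{eq:main}, let $\varepsilon=\Lambda^2(d\prod_l(1+R_l)/n)^{1/(D+1)}$. We may assume that $\varepsilon\le1$. With $\beta_l=\varepsilon/(1+R_l)$, the right side of \eqref{eq:lag} is $D\varepsilon+C\Lambda^{1-D}\varepsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\varepsilon_0=(d\prod_l\rho_l/n)^{1/(D+1)}\le1$, so that $\varepsilon=c\varepsilon_0/\ln n$. Put
\[
g_l=\lceil\rho_l/\varepsilon_0\rceil,\qquad M=\lfloor d/2\rfloor\prod_lg_l .
\]
Then $g_l\le2\rho_l/\varepsilon_0\le2n^2$ and $n\varepsilon_0/3\le M\le n^C$. Also $n\varepsilon\ge c\sqrt n/\ln n$, which tends to infinity. The constants $C$ and $C_1$ below do not depend on $c$.

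For $p=0,\dots,M$, let $x^{(p)}=(p,p^2,\dots,p^d)$. Give $x^{(0)}$ probability $1-4\varepsilon$, and give every other point probability $4\varepsilon/M$. A set $T\subseteq\{1,\dots,M\}$ defines the labels $\one\{p\in T\}$. We construct a network $f_T$ with zero centers that computes them.

\emph{The network.} Let $\kappa=\sqrt{C_1\ln n}$ and $\theta_l=\kappa\sqrt{g_l}$. Split $\{1,\dots,M\}$ into $\prod_lg_l$ blocks $\mathcal B$ of size $\lfloor d/2\rfloor$. The first layer has one neuron for each block, with output
\[
4\theta_1\,\relu\Big(1-\prod_{p'\in\mathcal B\cap T}(p-p')^2\Big)=4\theta_1\one\{p\in\mathcal B\cap T\}.
\]
The argument is a polynomial in $p$ of degree at most $d$, so it is affine in $x^{(p)}$.

Split the neurons of layer $l$ into groups $\mathcal G$ of size $g_l$. For $l<D$, layer $l+1$ has one neuron for each group, with output
\[
\frac{2\theta_{l+1}}{\theta_l}\,\relu\Big(\sum_{i\in\mathcal G}Z_{l,i}-\theta_l\Big).
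\]
Layer $D$ forms a single group, and the network predicts $1$ exactly when $\sum_iZ_{D,i}>\theta_D$. The positive factors can be moved inside the ReLUs.

\emph{Accuracy and rates.} Let $\mathcal E$ be the event that, for every $l$, the noise in each group of layer $l$ sums to at most $\theta_l$ in absolute value. Then $\PP(\mathcal E^c)\le2DMe^{-\kappa^2/2}$. On $\mathcal E$, all activations vanish if $p\notin T$. If $p\in T$, induction shows that exactly one activation in layer $l$ is nonzero, and that it lies in $[4\theta_l,2^{l+1}\theta_l]$. In both cases the prediction is correct.

The widths and the ratios $\theta_{l+1}/\theta_l$ are at most $n^C$, so $\E\|a_l\|^4\le\kappa^4n^C$ with $C$ independent of $C_1$. By the Cauchy--Schwarz inequality, we can choose $C_1=C_1(D)$ so that $\PP(\mathcal E^c)\le1/n$ and $\E[\|a_l\|^2\one_{\mathcal E^c}]\le1/n$. Hence
\[
e_l(x^{(p)},y)\le C\,g_l\ln n\cdot\one\{p\ne0\}+1/n .
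\]
Consider any distribution on these points that gives $\{p\ne0\}$ mass at most $8\varepsilon$. Under it, the rate of layer $l$ is at most $Cc\rho_l+1/n$. For small $c$, this is at most $\rho_l$, and also $8\varepsilon n\le M/2$.

\emph{Part (i).} Let the true labels be $\one\{p\ne0\}$. The algorithm returns $f_T$, where $T$ is the set of nonzero indices in the sample. By the Chernoff bound, at most $8\varepsilon n$ examples have a nonzero index, except with probability $e^{-4\varepsilon n/3}$. In that case $R_l\le\rho_l$ for all $l$, and $|T|\le M/2$. Thus $L_s(f_T)\le1/n$ and $L(f_T)\ge2\varepsilon(1-1/n)$. For large $n$, this gives $\Delta(s)\ge\varepsilon$ with probability at least $0.9$.

\emph{Part (ii).} Choose $T$ uniformly at random. Each nonzero index is absent from the sample with probability at least $1-4\varepsilon n/M\ge1/2$. Its label is then a fair bit independent of the sample. The expected error of any rule, averaged over $T$, is therefore at least $4\varepsilon\cdot\frac12\cdot\frac12=\varepsilon$. Some $T$ attains this average, and $f_T$ is the required network. \qed

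\subsection{Proof of Theorem~\ref{thm:sum}}

All constants in this proof depend only on $K$. We may assume that $d\le n$. Put $k=\lceil(n/d)^{1/3}\rceil$ and $\gamma=2\ln(1+k)$. Fix a model and a class $y$, and let $W_l$ be the weight matrix of layer $l$.

\emph{The rates bound the weights.} Let $l\ge2$ and condition on $a_{l-1}$. A neuron of layer $l$ with weight vector $w$ has a Gaussian pre-activation of variance $\|w\|^2$. Writing variances in terms of two independent copies shows that its output has variance at least $\alpha^2\|w\|^2$. Hence, for every $x$,
\begin{equation}\label{eq:frob}
\alpha^2\|W_l\|_F^2\le e_l(x,y).
\end{equation}

\emph{A sampled network.} Let $V_l=W_{l+1}$ for $l<D$. Let $V_D$ have at most $K$ orthonormal rows, chosen so that the output forms depend only on $V_DZ_D$. Apply \eqref{eq:gates} independently to each $V_l$, and write $Y_l(b)$ for the resulting estimate $Uh(b)$. If $V_l=0$, put $Y_l=0$. Parts (a) and (b) of Lemma~\ref{lem:sample}, with $\min\{1,t\}\le\sqrt t$, give
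\begin{equation}\label{eq:trunc}
\E\min\{1,\|Y_l(b)-V_lb\|\}\le2\sqrt{\gamma/k}\,(1+\|V_l\|_F)(1+\|b\|).
\end{equation}
Define a new network with activations $a'_l$, starting from $a'_1=a_1$. Wherever the original network reads $V_lZ_l$, the new one reads
\[
V_l(m_l+N_l)+Y_l(a'_l-m_l).
\]
Once the sampled gates and the noise are fixed, this is a threshold circuit with at most $k$ gates in each hidden layer. By (F2), applied layer by layer and class by class, the error vectors of all such circuits on any $2n$ points form a set whose logarithmic size is at most $\mathcal H=C_KDdk^2\ln n$.

\emph{Comparison with the original network.} Fix $x$ and the sampled gates. Put
\[
Z'_l=a'_l+N_l,\qquad\xi_l=Y_l(a'_l-m_l)-V_l(a'_l-m_l),\qquad\xi_0=0 .
\]
The new network reads $V_lZ'_l+\xi_l$. Thus $a'_l$ and $\xi_l$ are deterministic functions of $(x,Z'_1,\dots,Z'_{l-1})$. Evaluate these functions along the original trajectory $Z$. The Lipschitz condition gives $\|a'_l-a_l\|\le\|\xi_{l-1}\|$.

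Couple $Z'_l$ and $Z_l$ maximally for $l=1,\dots,D-1$ in turn, and then couple the two final readings. Declare failure as soon as a coupling fails or some $\|\xi_l\|$ exceeds $1$. The total variation distance between $\mathcal N(v,I)$ and $\mathcal N(v',I)$ is at most $\|v-v'\|$. So step $l$ fails with conditional probability at most $\|\xi_{l-1}\|$, and the final step fails with conditional probability at most $\|\xi_{D-1}\|+\|\xi_D\|$. After averaging over the sampled gates, the failure probability is at most
\[
\sum_{l=1}^D\E\big[\one\{\|\xi_{l-1}\|\le1\}\min\{1,\|\xi_l\|\}\big].
\]
The gates sampled for layer $l$ are independent of $(Z,a'_l,\xi_{l-1})$. On the indicated event, $\|a'_l-m_l\|\le1+\|a_l-m_l\|$. By \eqref{eq:trunc} and \eqref{eq:frob}, the sum is at most
\[
2\sqrt{\gamma/k}\sum_l(1+\|V_l\|_F)\big(2+\sqrt{e_l}\big)\le\frac{C_K}\alpha\sqrt{\gamma/k}\sum_l(1+e_l)=:p_1 .
\]
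Thus the expected error indicator of the circuit is within $p_1(x,y)$ of $\ell_f(x,y)$.

\emph{Generalization.} Apply Lemma~\ref{lem:gen} with a single set, $\lambda=k^{-1/2}$ and $p=p_1+\lambda$. With probability at least $1-\delta$,
\[
|\Delta(s)|\le\frac{C_K}{\alpha}\sqrt{\gamma/k}\sum_l(1+R_l)+\frac{C_KD\Lambda\,dk^{5/2}}n .
\]
Both $k^{-1/2}$ and $dk^{5/2}/n$ are $O((d/n)^{1/6})$. Since $D\le\sum_l(1+R_l)$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:train}}

Let $r_l=\lceil C_1\ln n/\beta_l\rceil$, with $C_1=C_1(D,K)$ large. If some $r_l>n$, the bound is trivial. Otherwise, the pruning map returns the circuit constructed in Lemma~\ref{lem:circuit}, using a single draw of $\omega$. The centers do not depend on $y$, and we use the same $K$ output forms for every class. The construction therefore defines one classifier $g$. The bias bound in that lemma gives, for every $(x,y)$,
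\[
\PP(g(x)\ne y)\le\ell_f(x,y)+\sum_l\beta_l\big(1+\tfrac12e_l(x,y)\big).
\]
Hence $\E L_s(g^s)\le\E\,\mathrm{IB}_\beta(f^s;P_s)$.

Condition on the public draws, which are independent of $s$. On any $2n$ points, the possible error vectors form a set of logarithmic size at most $\mathcal H=Cd\ln n\prod_lr_l$. Apply the expectation bound of Lemma~\ref{lem:gen} to the $\{0,1\}$-valued losses $\ell$ of these circuits, with $v=\ell$, $\lambda=1/3$ and $p=\ell/3$. This gives
\[
\E\big[L(g^s)-L_s(g^s)\big]\le\tfrac13\,\E\big[L(g^s)+L_s(g^s)\big]+3\mathcal H/n .
\]
Rearranging yields $\E L(g^s)\le2\E L_s(g^s)+9\mathcal H/(2n)$, which proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:shannon}}

Let $a$ take values in an interval of length $B$, and let $a'$ be an independent copy. Let $p_a$ be the density of $\mathcal N(a,1)$, and let $\bar p=\E p_a$. Since KL divergence dominates squared Hellinger distance,
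\begin{align*}
I(a;a+N)&\ge\E\big\|\sqrt{p_a}-\sqrt{\bar p}\big\|_{L^2}^2\ge\tfrac12\E\big\|\sqrt{p_a}-\sqrt{p_{a'}}\big\|_{L^2}^2\\
&=\E\big[1-e^{-(a-a')^2/8}\big]\ge\frac{2\,\mathrm{Var}(a)}{8+B^2}.
\end{align*}
The last step uses $1-e^{-t}\ge t/(1+t)$. Apply this to each neuron, conditionally on $Y$. With the centers $m_l(y)=\E_Q[a_l|Y=y]$, we obtain $R_l\le(2+B^2/4)J_l$. These centers are permitted, because the algorithm in Theorem~\ref{thm:main} may depend on $P$. \qed

\subsection{Proof of Corollary~\ref{cor:input}}

Add one step at the end of the recursion in Lemma~\ref{lem:circuit}. Apply Lemma~\ref{lem:sim} with $h=x-m_0(y)$ and a public matrix $G_0\in\RR^{d\times r_0}$, and replace $Z_0$ by $m_0(y)+G_0c_0$. The additional error is at most $C\ln n\,(1+\|x-m_0(y)\|^2)/r_0$.

The vector $c_0$ does not depend on the model. In the counting argument, it takes the place of $x$, so $r_0$ takes the place of $d$. The proof of Theorem~\ref{thm:main} now applies with $D+1$ layers and without the factor $d$. \qed

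\subsection{Proof of Proposition~\ref{prop:limits}}

Let $X$ be uniform on the points $(p,p^2)$, $1\le p\le M$, and let $Y=1$ always. The threshold neuron $\one\{1-(p-p')^2>0\}$ detects the point with index $p'$. Let $A$ be an integer that is sufficiently large in terms of $n$.

(a) Take $M=2n$, and use $A$ copies of the detector of each distinct training point. Predict $1$ when $\sum_jZ_{1,j}>A/2$. The noise in this sum has variance at most $nA$, and $I_Q(X;Z_1|Y)\le\ln M$.

(b) Use one detector of amplitude $A$ for each distinct training point, with the same readout. With zero centers, $R_1(P)\le nA^2/(2M)$. Take $M\ge\max\{2n,nA^2\}$.

(c) Take $M=2n$, and use one detector of amplitude $A$ for each point \emph{outside} the training set. Predict $1$ when $\sum_jZ_{1,j}<A/2$. With zero centers, $R_1(P_s)=0$.

In each case, as $A\to\infty$, the error tends to $0$ at every training point and to $1$ at every other point, uniformly in the sample. The other points have total mass at least $1/2$. Hence $\Delta(s)\ge1/3$ for large $A$. \qed

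\end{document}
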